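# Logarithmic at Best: Tight Chromatic Limits on Regret in Graph Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits on a graph $G$ whose mean rewards are linear in a known orthonormal representation of $G$, with a parameter of norm at most one and standard Gaussian noise. Shreyas, Saha and Bhattacharyya obtained regret $\tilde O(\chi(\overline G)\sqrt T)$ in this model for a suitable embedding, and proved a lower bound only for special graphs. We determine how far the dependence on the chromatic number can be improved. For every graph, every embedding of any rank and every horizon, the minimax regret is $\Omega(\min\{T,\sqrt T\log\chi(\overline G)\})$, and some graphs attain this rate. More generally, let $G$ be a non-complete graph of orthonormal rank $d^*$. For large $T$, the regret of its best embedding lies between constant multiples of
$$\big(\sqrt{d^*}+\log\chi(\overline G)\big)\sqrt T\qquad\text{and}\qquad\min\big\{d^*,\sqrt{\chi(\overline G)}\big\}\sqrt T.$$
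Every combination of rank, chromatic number and regret allowed by these bounds occurs, up to constant factors. The main tool is a dimension-free lower bound for adaptive linear bandit algorithms in terms of the Gaussian width of the arms.

## 1 Introduction

A similarity graph on the arms of a bandit is useful only through the restrictions it places on the rewards. Shreyas, Saha and Bhattacharyya [1] express these restrictions by an *orthonormal representation*, which assigns unit vectors to the arms so that non-adjacent arms are orthogonal. Rewards are linear in these vectors. Their regret bound is $O(r\sqrt{T\log T})$ for an embedding of rank $r$, hence $O(\chi(\overline G)\sqrt{T\log T})$ for an embedding of minimum rank. They prove an $\Omega(\sqrt{\chi(\overline G)T})$ lower bound on particular instances, and note in their Remark 17 that it does not cover general graphs.

**Problem Statement.** A graph has many orthonormal representations, and a better one might give a much better guarantee. Let $\mathcal R_T(G)$ be the smallest worst-case regret obtainable by choosing both the embedding and the algorithm. The embedding may have any rank and may depend on $T$. *How small can $\mathcal R_T(G)$ be, given the chromatic number and the minimum rank, and how large can it be forced to be?*

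**Related Works.** Spectral bandits [2] use the Laplacian embedding, and have an $\Omega(\sqrt{dT})$ lower bound on specially built graphs of effective dimension $d$ [3]. Ma and Scarlett [4] recently gave a lower bound of this square-root type for general kernels. On a kernel of rank $k$, such bounds give at most $\sqrt{kT}$, up to logarithms. We need the larger rate $k\sqrt T$. It is classical for particular action sets, such as the sphere [5, 6], but here it must hold for every embedding of a graph.

For general decision problems, Chen et al. [7] give sample complexity lower bounds that are linear in a log-covering number. Ours is quadratic in the log-packing number of the arms. Maiti, Xu and Jamieson [8] prove a lower bound for non-adaptive designs in terms of a design-normalized Gaussian width, and show that adaptive algorithms can beat it. Our bound uses the Euclidean width and applies to adaptive algorithms.

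**Our results.** All results assume a known embedding, a parameter of norm at most one, and standard Gaussian noise. Write $\bar\chi=\chi(\overline G)$, $\vartheta$ for the Lovász number of $G$, and $d^*$ for its orthonormal rank.

- **A lower bound for every graph** (Thm. 9). If $G$ is not complete, then for all $T\ge1$,
$$\min\big\{T,(\sqrt\vartheta+\log\bar\chi)\sqrt T\big\}\ \lesssim\ \mathcal R_T(G)\ \lesssim\ \min\big\{T,\ d^*\sqrt T,\ \sqrt{\bar\chi T}\big\}.$$
Once $T$ exceeds a threshold depending on $G$, we may replace $\vartheta$ by $d^*$.

- **The whole range occurs** (Thm. 11, Cor. 12). Up to constants, every rate between these bounds is the true rate of a graph with the prescribed $\bar\chi$ and $\vartheta=d^*$, at all horizons simultaneously. In particular, $\log\bar\chi$ is the best possible dependence on the chromatic number. There are also graphs on which no embedding of any rank improves the order $d^*\sqrt T$.

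- **A dimension-free width bound** (Thm. 6). If some $M\ge2$ arms have Gaussian width $w$, every algorithm has worst-case regret $\Omega(\min\{w^2\sqrt T,\ wT/\sqrt{\log M}\})$.

- **Consequences for the embeddings of [1]** (Sec. 5.2). On some graphs, every minimum-rank embedding has regret $\Omega(\min\{T,\bar\chi\sqrt T\})$. On almost all graphs, the greedy embedding is optimal among all embeddings up to a constant, at every horizon. The latter statement uses a theorem of Chen and Zhang [9].

**Organization.** Sec. 2 fixes the model. Sec. 3 gives the algorithms needed for the upper bounds, and Sec. 4 proves the lower bounds. Sec. 5 constructs the matching graphs, and Sec. 6 concludes.

## 2 Preliminaries and Problem Settings

**Preliminaries.** Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

For $G=([N],E)$, let $Lab(G)$ be the set of matrices $U=[u_1,\dots,u_N]$ with unit columns, in any dimension, such that $u_i\perp u_j$ for all distinct non-adjacent $i,j$. The *orthonormal rank* $d^*$ is the least rank of such a matrix. A proper $q$-coloring of $\overline G$ gives the *coloring embedding*, which sends color class $a$ to the basis vector $e_a$. The *greedy embedding* of [1] is obtained in this way from a first-fit coloring.

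We use the following published results.

**(F1) Lovász [10].** The number $\vartheta$ is at least the independence number of $G$, and $\vartheta\le d^*\le\bar\chi$. There are $[v_1,\dots,v_N]\in Lab(\overline G)$ and a unit vector $h$ with $\sum_i\langle h,v_i\rangle^2=\vartheta$.

**(F2) Kiefer–Wolfowitz [11, Thm. 21.1].** Suppose finitely many vectors $y_i$ span a $k$-dimensional space. There is a distribution $p$, supported on at most $k(k+1)/2$ of them, such that $\Sigma=\sum_i p_iy_iy_i^\top$ is invertible on that space and $y_i^\top\Sigma^{-1}y_i\le k$ for all $i$.

**(F3) Sudakov [12, Ch. 3].** If $y_1,\dots,y_M$ have pairwise distances at least $\delta$ and $g$ is a standard Gaussian vector, then $\mathbb E\max_i\langle y_i,g\rangle\gtrsim\delta\sqrt{\log M}$.

**(F4) Frankl–Rödl [13].** For a positive multiple $k$ of $4$, let $\Omega_k$ be the graph on $\{\pm1\}^k$ in which orthogonal vectors are adjacent. There is an absolute constant $c_0>0$ with $\chi(\Omega_k)\ge e^{c_0k}$.

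**(F5) MOSS [14], [11, Thm. 9.1].** On $q$ arms with means in $[-1,1]$ and standard Gaussian noise, MOSS has expected regret $O(\sqrt{qT})$.

### 2.1 Problem setting: the best embedding of a graph

The learner knows $U$ and $T$. In round $t$ it chooses an arm $i_t$ and observes $r_t=f_{i_t}+\eta_t$. Here $f_i=\langle u_i,\alpha\rangle$ for an unknown $\alpha$ with $\|\alpha\|\le1$, and the $\eta_t$ are independent $\mathcal N(0,1)$ variables. This is the model of Theorems 6 and 8 of [1], specialized to Gaussian noise with their constants $B$ and $R$ set to one.

**Definition 1.** The minimax regret of an embedding and the optimal regret of a graph are
$$\mathcal R_T(U)=\inf_{\text{algorithms}}\ \sup_{\|\alpha\|\le1}\ \mathbb E\sum_{t=1}^T\Big(\max_i f_i-f_{i_t}\Big),\qquad \mathcal R_T(G)=\inf_{U\in Lab(G)}\mathcal R_T(U).$$

Each embedding defines its own reward class. A lower bound on $\mathcal R_T(G)$ therefore says that even the most favorable of these classes is hard. We always have $\mathcal R_T(U)\le2T$, and $\mathcal R_T(G)=0$ if $G$ is complete.

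### 2.2 From colors to regret: Key Intuition

Every embedding contains $\bar\chi$ well-separated arms, since otherwise rounding to a net would color $\overline G$ with fewer colors. Identifying one of these arms takes $\log\bar\chi$ units of information. Counting information alone suggests a regret of only $\sqrt{T\log\bar\chi}$.

We gain the second factor of $\sqrt{\log\bar\chi}$ by choosing a prior under which information arrives slowly. A Gaussian prior has this property, but its norm grows with the rank, so it violates $\|\alpha\|\le1$ at short horizons. We instead take the conditional expectation of a Gaussian vector given a noisy label of its best arm. This prior has small norm and is still sub-Gaussian. Lemma 5 shows that sub-Gaussianity suffices, whatever the learner does.

## 3 Algorithms

The methods in this section are standard. We give proofs because our matching bounds leave no room for logarithmic factors. Both algorithms run in phases with sizes $n_j=4^jn_0$, and stop when $T$ rounds have been played. Phase $j$ can begin only if $n_j\le4T$. With $\ell_j=\log(4T/n_j)$, we have
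$$\sum_{j:\,n_j\le4T}\sqrt{n_j}\,(1+\ell_j)\lesssim\sqrt T.\tag{1}$$

The first algorithm is phased elimination [11, Ch. 22], with a MOSS-like choice of confidence levels.

**Lemma 2.** *If $U$ has rank $k$, then $\mathcal R_T(U)\lesssim k\sqrt T$.*

*Proof.* For $T\le k^2$ use the bound $2T$. Otherwise set $n_0=k^2$ and start with all arms active.

In phase $j$, apply (F2) to the active arms and play arm $i$ exactly $\lceil n_jp_i\rceil$ times. This takes between $n_j$ and $2n_j$ rounds. Compute least-squares estimates $\hat f_i$ from this phase alone. By (F2), every active arm satisfies $|\hat f_i-f_i|\le\sqrt{k/n_j}\,\|Z\|$, where $Z$ is a standard Gaussian vector of dimension at most $k$. Put
$$\epsilon_j=\sqrt{k/n_j}\,\big(\sqrt k+\sqrt{2\ell_j}\big).$$
Call the phase *accurate* if all these errors are at most $\epsilon_j$. By Gaussian concentration, it is inaccurate with conditional probability at most $e^{-\ell_j}=n_j/(4T)$. At the end of the phase, discard the arms whose estimates are more than $2\epsilon_j$ below the largest.

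Suppose all phases before $j$ are accurate. Then a best arm is still active, and every active arm has gap at most $\Delta_j$, where $\Delta_0=2$ and $\Delta_j=4\epsilon_{j-1}$. Phase $j$ then costs at most $2n_j\Delta_j$. If it is the first inaccurate phase, all later rounds together cost at most $T\Delta_j$.

The expected regret is thus at most $3\sum_jn_j\Delta_j$. Since $\Delta_j\lesssim k(1+\ell_j)/\sqrt{n_j}$, the claim follows from (1). ∎

The second algorithm combines two sets of arms at constant-factor cost.

**Lemma 3.** *Split the arms into $A_1$ and $A_2$, and let $\rho\ge1$. Suppose that, for each $b\in\{1,2\}$ and each horizon $n$, some algorithm on $A_b$ has worst-case expected regret at most $\rho\sqrt n$ against the best arm of $A_b$. Then $\mathcal R_T(U)\lesssim\rho\sqrt T$.*

*Proof.* Let $\mu_b=\max_{i\in A_b}f_i$, $n_0=1$ and $\epsilon_j=8\rho/\sqrt{n_j}$. Let $s_j$ be an odd integer in $[8\ell_j+1,8\ell_j+3]$.

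In phase $j$, run each algorithm afresh $s_j$ times with horizon $n_j$. Let $\hat\mu_b$ be the median of the $s_j$ average observed rewards on side $b$. If $|\hat\mu_1-\hat\mu_2|>2\epsilon_j$, commit to the side with the larger estimate and run its algorithm for the remaining horizon.

The average reward of one run has expected distance at most $(\rho+1)/\sqrt{n_j}$ from $\mu_b$. By Markov's inequality, this distance exceeds $\epsilon_j$ with probability at most $1/4$. By Hoeffding's inequality, both medians are within $\epsilon_j$ of their targets except with probability $2e^{-s_j/8}\le n_j/(2T)$. Call the phase *accurate* if they are.

The expected regret against the best arm of the side being played is at most $\rho\sqrt T+2\rho\sum_js_j\sqrt{n_j}$. By (1), this is $O(\rho\sqrt T)$.

It remains to charge $\Delta=|\mu_1-\mu_2|$ for each round on the worse side. Call phase $j$ *early* if $j=0$ or $\Delta\le4\epsilon_{j-1}$. In an early phase, $\Delta\le8\epsilon_j$. An accurate phase never commits to the worse side. The last early phase has $\Delta>4\epsilon_j$, so it commits if it is accurate.

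Hence, if all completed early phases are accurate, the worse side is played only during early phases. Otherwise we charge $T\Delta$. The expected total charge is at most
$$\sum_{j\text{ early},\ n_j\le4T}(s_j+1)n_j\Delta\ \lesssim\ \rho\sum_{j:\,n_j\le4T}(1+\ell_j)\sqrt{n_j}\ \lesssim\ \rho\sqrt T.\qquad∎$$

**Corollary 4.** *For every $G$ and $T$, $\mathcal R_T(G)\lesssim\min\{T,\ d^*\sqrt T,\ \sqrt{\bar\chi T}\}$.*

*Proof.* Apply Lemma 2 to a minimum-rank embedding, and (F5) to the color classes of an optimal coloring embedding. ∎

## 4 Lower Bounds

### 4.1 A dimension-free width bound

The next lemma limits how fast adaptive measurements can move the posterior mean. Its first step is the usual information bound for sub-Gaussian variables, as in Russo and Zou [15]. The second step shows that a large posterior variance in the measured direction forces the posterior mean to move. Together, the two steps give a self-bounding inequality.

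**Lemma 5.** *Let $\alpha$ be a random vector with $\|\alpha\|\le1$ almost surely and $\mathbb Ee^{\langle z,\alpha\rangle}\le e^{\sigma^2\|z\|^2/2}$ for all $z$. A learner adaptively chooses vectors $a_t$ with $\|a_t\|\le1$ and observes $r_t=\langle a_t,\alpha\rangle+\eta_t$. Let $\mathcal F_t$ be generated by its random seed and $r_1,\dots,r_t$, and let $m_t=\mathbb E[\alpha\mid\mathcal F_t]$. Then*
$$\mathbb E\|m_T\|^2\le2\sigma^4T.$$

*Proof.* The hypothesis gives $m_0=\mathbb E\alpha=0$. The vector $a_t$ is $\mathcal F_{t-1}$-measurable. Put
$$S=\mathbb E\|m_T\|^2,\qquad v_t=\operatorname{Var}\big(\langle a_t,\alpha\rangle\mid\mathcal F_{t-1}\big)\in[0,1].$$

*Step 1: movement requires variance.* Let $\nu$ be the prior and $\nu_T$ the posterior. The Donsker–Varadhan inequality gives, for every $z$,
$$\mathrm{KL}(\nu_T\|\nu)\ge\langle z,m_T\rangle-\sigma^2\|z\|^2/2.$$
Choose $z=m_T/\sigma^2$ and take expectations. This gives $S\le2\sigma^2I(\alpha;\mathcal F_T)$.

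Given $\mathcal F_{t-1}$, the observation $r_t$ has variance $1+v_t$. Since the Gaussian maximizes entropy for a given variance,
$$I(\alpha;r_t\mid\mathcal F_{t-1})\le\tfrac12\mathbb E\log(1+v_t)\le\tfrac12\mathbb Ev_t.$$
The chain rule now gives
$$S\le\sigma^2\sum_{t=1}^T\mathbb Ev_t.\tag{2}$$

*Step 2: variance forces movement.* Since $r_t$ is $\mathcal F_t$-measurable,
$$\operatorname{Cov}\big(\langle a_t,m_t\rangle,r_t\mid\mathcal F_{t-1}\big)=\operatorname{Cov}\big(\langle a_t,\alpha\rangle,r_t\mid\mathcal F_{t-1}\big)=v_t.$$
Conditional Cauchy–Schwarz gives
$$v_t^2\le(1+v_t)\,\mathbb E\big[\langle a_t,m_t-m_{t-1}\rangle^2\mid\mathcal F_{t-1}\big]\le2\,\mathbb E\big[\|m_t-m_{t-1}\|^2\mid\mathcal F_{t-1}\big].$$
The increments of the martingale $(m_t)$ are orthogonal, so
$$\sum_{t=1}^T\mathbb Ev_t^2\le2S.\tag{3}$$

By (2), Cauchy–Schwarz and (3), we have $S\le\sigma^2\sqrt{2TS}$. This is the claim. ∎

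**Theorem 6.** *Let $U$ have unit columns, in any dimension. Let $P$ be a set of $M\ge2$ arms, and put $w=\mathbb E\max_{i\in P}\langle u_i,g\rangle$ for a standard Gaussian vector $g$. For every $T\ge1$,*
$$\mathcal R_T(U)\ge\frac1{23}\min\Big\{w^2\sqrt T,\ \frac{wT}{\sqrt{\log(2M)}}\Big\}.$$

*Proof.* Assume $w>0$. Define a random arm $J\in P$ by tossing a fair coin. On heads, $J$ maximizes $\langle u_i,g\rangle$ over $P$, with ties broken by index. On tails, $J$ is uniform on $P$ and independent of $g$. Then
$$\Pr(J=j)\ge\frac1{2M}\quad(j\in P),\qquad\mathbb E\langle u_J,g\rangle=\frac w2.$$
Put $x_j=\mathbb E[g\mid J=j]$, and use the prior
$$\alpha=\sigma x_J,\qquad\sigma=\min\Big\{\frac1{\sqrt{2\log(2M)}},\ \frac{w}{4\sqrt{2T}}\Big\}.$$

By Jensen's inequality, for every $z$,
$$\sum_{j\in P}\Pr(J=j)\,e^{\langle z,x_j\rangle}\le\mathbb Ee^{\langle z,g\rangle}=e^{\|z\|^2/2}.\tag{4}$$
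Keeping only the $j$-th term and taking $z=x_j$ gives $\|x_j\|^2\le2\log(2M)$. Hence $\|\alpha\|\le1$. Inequality (4) also gives the sub-Gaussian hypothesis of Lemma 5.

The best arm has expected reward at least
$$\mathbb E\langle u_J,\alpha\rangle=\sigma\,\mathbb E\langle u_J,g\rangle=\sigma w/2.$$
By Lemma 5, the learner's expected reward in any round $t\le T$ is
$$\mathbb E\langle u_{i_t},m_{t-1}\rangle\le\big(\mathbb E\|m_{t-1}\|^2\big)^{1/2}\le\sigma^2\sqrt{2T}\le\sigma w/4.$$
The regret averaged over the prior is therefore at least $\sigma wT/4$. Substituting $\sigma$ proves the theorem. ∎

Sec. 5 needs the following consequence for vectors that are only approximately orthogonal.

**Corollary 7.** *Let $H$ be a graph. Suppose its vertices $x$ are assigned arms $\phi(x)$ such that $\langle u_{\phi(x)},u_{\phi(y)}\rangle\le1/2$ for every edge $xy$. Then*
$$\mathcal R_T(U)\gtrsim\min\{T,\ \sqrt T\log\chi(H)\}.$$

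*Proof.* Assume $\chi(H)\ge2$. Take a maximal set $P$ of arms whose vectors have pairwise distances at least $1/2$. Color each vertex $x$ by an arm of $P$ at distance less than $1/2$ from $u_{\phi(x)}$.

The vectors of adjacent vertices are at distance at least $1$, so this coloring is proper. Hence $|P|\ge\chi(H)$. By (F3), $P$ has width $w\gtrsim\sqrt{\log|P|}$, and Theorem 6 applies. ∎

### 4.2 A lower bound for every graph

The square-root terms come from the classical change-of-measure argument [16]. Ma and Scarlett [4] apply the same argument to general kernels. We record the form we need.

**Lemma 8.** *Let $q\ge16$. Suppose a finitely supported random vector $\beta$ satisfies*
$$\|\beta\|\le L,\qquad\max_i|\langle u_i,\beta\rangle|\le1,\qquad\max_i\langle u_i,\beta\rangle\ge\tfrac12$$
*almost surely, and $\mathbb E\langle u_i,\beta\rangle^2\le1/q$ for every arm $i$. Then*
$$\mathcal R_T(U)\ge\tfrac1{64}\min\{T/L,\ \sqrt{qT}\}.$$
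*In particular, this holds with $L=1$ if some $q$ arms can be ordered so that each is at distance at least $1/2$ from the span of its predecessors.*

*Proof.* Use $\alpha=\epsilon\beta$ with $\epsilon=\min\{1/L,\frac18\sqrt{q/T}\}$. For fixed $\beta$, let $Z=\frac1T\sum_t\langle u_{i_t},\beta\rangle\in[-1,1]$. Compare with the parameter $0$. Pinsker's inequality and the chain rule for relative entropy give
$$\mathbb E_{\epsilon\beta}Z\le\mathbb E_0Z+\epsilon\Big(\mathbb E_0\sum_t\langle u_{i_t},\beta\rangle^2\Big)^{1/2}.$$
The law of the actions under the parameter $0$ does not depend on $\beta$. Averaging over $\beta$ thus bounds the right side by $q^{-1/2}+\epsilon\sqrt{T/q}\le3/8$. The average regret is at least $\epsilon T(1/2-3/8)$, as required.

For the last statement, apply Gram–Schmidt to the $q$ arms and let $\beta$ be uniform on the resulting orthonormal vectors. Each has inner product at least $1/2$ with its own arm. Bessel's inequality gives the second-moment bound for all arms. ∎

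**Theorem 9.** *Let $G$ be a graph that is not complete. For every $T\ge1$,*
$$\mathcal R_T(G)\gtrsim\min\big\{T,\ (\sqrt\vartheta+\log\bar\chi)\sqrt T\big\}.$$
*There is a $T_0(G)$ such that, for $T\ge T_0(G)$, the same bound holds with $d^*$ in place of $\vartheta$.*

*Proof.* Fix $U\in Lab(G)$. It suffices to prove the bound for each summand separately.

*The chromatic term.* Apply Corollary 7 with $H=\overline G$ and $\phi$ the identity. Since $\bar\chi\ge2$, this also covers the square-root terms when $\vartheta<16$ or $d^*<16$, respectively.

*The Lovász term.* Take $v_i$ and $h$ from (F1). Each pair of distinct vertices is non-adjacent in $G$ or in $\overline G$, so the vectors $u_i\otimes v_i$ are orthonormal. Bessel's inequality for $u_j\otimes h$ gives
$$\sum_i\langle h,v_i\rangle^2\langle u_i,u_j\rangle^2\le1.$$
Let $\beta=u_i$ with probability $\langle h,v_i\rangle^2/\vartheta$. Lemma 8 applies with $q=\vartheta$ and $L=1$.

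*The rank term.* Write $d=d^*$. The Gram matrices of members of $Lab(G)$ form a compact set, and all have rank at least $d$. Their $d$-th largest eigenvalues are therefore at least some $\lambda=\lambda(G)>0$.

Let $V$ be the span of $d$ top eigenvectors of $UU^\top$, and let $y_i$ be the projection of $u_i$ onto $V$. These projections span $V$. Take $p$ and $\Sigma$ from (F2). The $p$-average of $y_i^\top\Sigma^{-1}y_i$ is $d$, so $y_i^\top\Sigma^{-1}y_i=d$ on the support of $p$.

Let $\beta=\Sigma^{-1}y_i/d\in V$ with probability $p_i$. Then $\langle u_j,\beta\rangle=y_j^\top\Sigma^{-1}y_i/d$ lies in $[-1,1]$, and equals $1$ for $j=i$. Moreover,
$$\mathbb E\langle u_j,\beta\rangle^2=\frac{y_j^\top\Sigma^{-1}y_j}{d^2}\le\frac1d,\qquad\lambda\|\beta\|^2\le\|U^\top\beta\|^2\le N.$$
Lemma 8 with $L=\sqrt{N/\lambda}$ gives $\mathcal R_T(U)\ge\sqrt{dT}/64$ whenever $T\ge T_0(G):=dN/\lambda$. This threshold does not depend on $U$. ∎

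The locality assumption $|f_i-f_j|\le b$ of [1] can be enforced by requiring $\|\alpha\|\le B:=\min\{1,b/2\}$. Cap $\sigma$ and $\epsilon$ above accordingly. The proofs then give the same lower bounds with $BT$ in place of the first entry $T$ of the minimum, and with threshold $T_0/B^2$.

## 5 Every Admissible Rate Occurs

### 5.1 The construction

We need to prescribe the chromatic number while forcing *all* embeddings to be hard. The graphs $\Omega_k$ have small orthogonal representations and exponentially large chromatic number, a contrast familiar from quantum communication [17]. We reduce their chromatic number by taking a product.

The product $H\times K_q$ has vertices $(x,a)\in V(H)\times[q]$. Two vertices $(x,a)$ and $(y,b)$ are adjacent when $xy\in E(H)$ and $a\ne b$. The *fiber* of $x$ is $\{x\}\times[q]$. It is well known that
$$\chi(H\times K_q)=\min\{\chi(H),q\}.\tag{5}$$

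To see this, note that the two projections give the upper bound. In a proper coloring with fewer than $q$ colors, every fiber repeats a color. Assigning such a color to $x$ properly colors $H$, since any vertex in a neighboring fiber is adjacent to one of the two vertices that carry it.

The next lemma is an approximate linear version of this argument. Near linear dependence takes the place of a repeated color.

**Lemma 10.** *Suppose $\overline G$ contains $H\times K_q$ as a subgraph, and let $U\in Lab(G)$. At least one of the following holds.*

1. *In some fiber, each of the $q$ vectors is at distance more than $1/2$ from the span of the others.*
2. *$\mathcal R_T(U)\gtrsim\min\{T,\sqrt T\log\chi(H)\}$ for every $T\ge1$.*

*Proof.* Suppose (1) fails. For each $x$, choose $a(x)$ such that $u_{x,a(x)}$ is within $1/2$ of
$$W_x=\operatorname{span}\{u_{x,a}:a\ne a(x)\}.$$
Let $xy$ be an edge of $H$. If $a(x)\ne a(y)$, the two chosen vectors are orthogonal. If $a(x)=a(y)$, then $u_{y,a(y)}$ is orthogonal to $W_x$, so its inner product with $u_{x,a(x)}$ is at most $1/2$. Corollary 7 applies with $\phi(x)=(x,a(x))$. ∎

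**Theorem 11.** *Let $k$ be a positive multiple of $4$, and let $d,q$ be integers with*
$$k\le d\le k^2\le q\le e^{c_0k}.$$
*Let $\overline G$ be the disjoint union of $K_d$ and $\Omega_k\times K_q$. Then $\vartheta=d^*=d$, $\bar\chi=q$, and for every $T\ge1$,*
$$\mathcal R_T(G)\asymp\min\{T,\ k\sqrt T\}.$$

*Proof.* *Parameters.* By (F4) and (5), the product has chromatic number $q$. Since $d\le q$, we get $\bar\chi=q$.

Send the vertices of $K_d$ to $e_1,\dots,e_d$, and send $(x,a)$ to $x/\sqrt k\in\mathbb R^k\subseteq\mathbb R^d$. This is an orthonormal representation of $G$ of rank $d$. The vertices of $K_d$ are independent in $G$, so (F1) gives $\vartheta=d^*=d$.

*Upper bound.* Use this embedding. On the arms of $K_d$, MOSS has regret $O(\sqrt{dn})=O(k\sqrt n)$ over $n$ rounds. The remaining arms have rank $k$, so Lemma 2 gives regret $O(k\sqrt n)$ on them. Lemma 3 combines the two algorithms.

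*Lower bound.* Let $U\in Lab(G)$ be arbitrary, and apply Lemma 10 with $H=\Omega_k$. In case (1), since $q\ge k^2\ge16$, Lemma 8 gives
$$\mathcal R_T(U)\gtrsim\min\{T,\sqrt{qT}\}\ge\min\{T,k\sqrt T\}.$$
In case (2), the same bound follows from (F4). ∎

**Corollary 12.** *Fix $A\ge1$. Let integers $d,q\ge2$ and a real number $\rho$ satisfy*
$$A^{-1}\max\{\sqrt d,\ \log q\}\ \le\ \rho\ \le\ A\min\{d,\ \sqrt q\}.\tag{6}$$
*Then some graph has $\vartheta=d^*\asymp d$, $\bar\chi\asymp q$, and $\mathcal R_T(G)\asymp\min\{T,\rho\sqrt T\}$ for all $T\ge1$. The constants depend only on $A$.*

*Conversely, there is an absolute $A$ such that, for every non-complete $G$ and all sufficiently large $T$, the triple $(d^*,\bar\chi,\mathcal R_T(G)/\sqrt T)$ satisfies (6).*

*Proof.* By the left inequality in (6), we can choose a multiple $k$ of $4$ with $k\asymp\rho$ such that $d\le k^2$ and $\max\{q,k^2\}\le e^{c_0k}$. Apply Theorem 11 with $d'=\max\{d,k\}$ and $q'=\max\{q,k^2\}$. The right inequality in (6) gives $d'\asymp d$ and $q'\asymp q$.

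The converse is Theorem 9 together with Corollary 4. ∎

### 5.2 Implications of the bounds

**Example-1: Logarithmic dependence.** In Theorem 11, take $k$ large, $d=k$ and $q=\lfloor e^{c_0k}\rfloor$. Then
$$\mathcal R_T(G)\asymp\min\{T,\sqrt T\log\bar\chi\}.$$
So the chromatic term in Theorem 9 is attained, and no general lower bound polynomial in $\bar\chi$ is possible.

**Example-2: Linear dependence on the rank.** Take $k$ large, $d=k$ and $q=k^2$. Then
$$\mathcal R_T(G)\asymp\min\{T,d^*\sqrt T\}=\min\{T,\sqrt{\bar\chi T}\}.$$
Both upper bounds of Corollary 4 are tight on the same graph, against embeddings of every rank.

**Example-3: Minimum-rank embeddings.** For any positive multiple $k$ of $4$, let $\overline G$ be the disjoint union of $K_k$ and $\Omega_k\times K_{k+1}$. As in Theorem 11, $d^*=k$ and $k\le\bar\chi\le k+1$. In a rank-$k$ embedding, the $k+1$ vectors of each fiber are dependent, so case (1) of Lemma 10 is impossible. Hence *every* minimum-rank embedding has
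$$\mathcal R_T(U)\gtrsim\min\{T,\bar\chi\sqrt T\}.$$
The linear dependence on $\bar\chi$ in Corollary 11 of [1] is therefore necessary for the embeddings it concerns. An optimal coloring embedding of the same graph has regret $O(\sqrt{\bar\chi T})$.

### 5.3 Graph families where coloring embeddings are optimal

If $G$ is perfect and not complete, then $\vartheta=\bar\chi$. Theorem 9 shows that an optimal coloring embedding is then best among all embeddings, up to a constant, at every horizon. For typical graphs, the greedy embedding already has this property.

**Corollary 13.** *Let $G\sim G(N,1/2)$. With probability tending to one, for all $T\ge1$,*
$$\mathcal R_T(G)\asymp\min\{T,\sqrt{NT/\log N}\},$$
*and MOSS on the greedy embedding attains this rate.*

*Proof.* With probability tending to one, first-fit colors $\overline G$ with $O(N/\log N)$ colors [18]. The upper bound follows from (F5).

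For the lower bound we use [9, Thm. 3.1]. It states that, with probability tending to one, every matrix $X$ that vanishes on the diagonal and on the non-edges of $G$ satisfies
$$\|X\|_F^2\lesssim\gamma_2(X)^2\,N\log(2N).$$
Here $\gamma_2(X)$ is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over factorizations $X_{ij}=\langle a_i,b_j\rangle$. For $U\in Lab(G)$, the matrix $X=U^\top U-I$ has $\gamma_2(X)\le2$. Thus $\|UU^\top\|_F^2=\|U^\top U\|_F^2\lesssim N\log N$.

Select arms one at a time, each at distance at least $1/2$ from the span of those already selected, for as long as possible. Suppose $q$ arms are selected, and let $\Pi$ be the projection onto their span. Every arm is within $1/2$ of this span, so
$$\tfrac34N\le\operatorname{Tr}(\Pi UU^\top)\le\sqrt q\,\|UU^\top\|_F.$$
Hence $q\gtrsim N/\log N$, and Lemma 8 finishes the proof. ∎

## 6 Conclusion and Future works

For known orthonormal embeddings, a parameter of norm at most one and standard Gaussian noise, the chromatic number limits what any embedding can achieve. Once the optimal regret is sublinear, its coefficient of $\sqrt T$ can be as small as $\log\bar\chi$ or as large as $\sqrt{\bar\chi}$, up to constants, and never lies outside this range. For large horizons, Corollary 12 gives all the constraints that the rank and the chromatic number jointly impose.

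These results do not determine $\mathcal R_T(G)$ for each individual graph. Theorem 11 shows that $\vartheta$, $d^*$ and $\bar\chi$ together cannot do so. Finding a graph parameter that does, up to constant factors, remains open. We also do not know the sharp range when the number of arms is prescribed as well.

## References

[1] Shreyas S, A. Saha and C. Bhattacharyya. Be greedy: How chromatic number meets regret minimization in graph bandits. *UAI*, 2019.

[2] M. Valko, R. Munos, B. Kveton and T. Kocák. Spectral bandits for smooth graph functions. *ICML*, 2014.

[3] T. Kocák, R. Munos, B. Kveton, S. Agrawal and M. Valko. Spectral bandits. *JMLR*, 2020. arXiv:2604.25272.

[4] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[5] V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

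[6] P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.

[7] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.

[8] A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[9] Z. Chen and X.-D. Zhang. The order of the inertia bound for random graphs. arXiv:2611.27000, 2026.

[10] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 1979.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] P. Frankl and V. Rödl. Forbidden intersections. *Transactions of the AMS*, 1987.

[14] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

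[15] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory*, 2020.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[17] H. Buhrman, R. Cleve and A. Wigderson. Quantum vs. classical communication and computation. *STOC*, 1998.

[18] G. Grimmett and C. McDiarmid. On colouring random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1975.
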